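# On the Limits of Recovering Dynamic Mode Decomposition from Dither-Quantized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative regularization recovers the Dynamic Mode Decomposition (DMD) matrix from $T$ dither-quantized $b$-bit snapshots with error of order $2^{-b}/\sqrt T$, provided the data are well conditioned. This paper asks how much any decoder can improve on this. We consider unknown maps of an $n$-dimensional cube with bounded $C^s$ norm, $s>1$, observed through a bi-Lipschitz $C^s$ dictionary with a well-conditioned Gram matrix. If $T\ge 2^{\tau b}$ for a fixed $\tau>n/s$, a new decoder attains error $O(2^{-b}/\sqrt{bT})$ from the same data. For standard DMD and large $b$, this order is optimal in the worst case, even for one known quadratic map. We also show that the worst-case gain disappears if $T\le 2^{bn/s}$, or if the maps are only required to be Lipschitz.

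## I. Introduction

DMD [1] and its extension to nonlinear dictionaries [2] approximate the Koopman operator by a least-squares fit to snapshots of a trajectory. When the snapshots cross a limited channel, only a $b$-bit version of each measurement is available. Maity, Goswami and Narayanan [3] studied this situation for subtractive dither with resolution $\epsilon\propto2^{-b}$. For full-rank data they bounded the change in the DMD matrix by $O(\epsilon)$. They also showed that quantization acts as a ridge penalty when $T\to\infty$, and proposed to cancel it by negative regularization. How well the matrix can be recovered from finite data was left open. Later work treats quantized states and controlled systems [4], [5].

Negative regularization has error of order $\epsilon/\sqrt T$ (Proposition 1). It makes no use of the fact that each snapshot determines the next, so one may hope to do much better.

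Under the smoothness and conditioning assumptions of Section IV, our contributions are as follows.

1. For $C^s$ systems with $s>1$, we construct a decoder that gains a factor of order $\sqrt b$ once $T\ge2^{\tau b}$ with $\tau>n/s$. It knows neither the map nor the dictionary, and needs no hyperbolicity or ergodicity.
2. We show that no decoder gains more in the worst case. The example is standard DMD for the logistic map, which the decoder may know exactly.
3. For standard DMD, we show that negative regularization already has the optimal worst-case order when $T\le2^{bn/s}$. For Lipschitz dynamics it has the optimal order for all large $T$.

To our knowledge, these are the first matching bounds for the recovery problem of [3]. Work on noisy DMD [6], [7] addresses the bias. Recent finite-data results concern sampling error [8] or a regression model with Gaussian residuals [9].

The closest earlier work is that of Lalley [10] and Lalley and Nobel [11]. They denoise trajectories of hyperbolic or expansive maps under small bounded noise, and show that homoclinic pairs prevent denoising under wide noise. Our maps need not be expansive. Our logistic example uses homoclinic pairs that stay within one quantization step of each other.

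Several tools are borrowed. Requantizing a guess with the sensor's own randomness is the correlated-sampling estimator of Mayekar, Suresh and Tyagi [12, Sec. 4.1]. There the guess is given, whereas we must extract it from the quantized data. Related corrections, and sample splitting, are used in boundary models; see Reiß and Selk [13] and their references. Local counting of candidates goes back to Le Cam [14], and lower bounds over a cube of signs to Assouad [15]. Inverse-logarithmic rates are also known for the entropy of smooth maps below a given scale [16], [17].

Sections II and III set up the problem. Section IV states the results, and Section V constructs the examples. Sections VI and VII discuss their consequences and limits. Proofs are in the Appendix.

*Notations:* We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for the Frobenius norm, and $\mathbf e_i$ for the $i$-th unit vector. The positive constants $c,C$ may change from line to line and never depend on $T$ or $b$. The same holds for the constants in $O(\cdot)$ and $\asymp$.

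## II. Background

### A. Dynamic Mode Decomposition

Let $X=[-1,1]^n$ and $x_{t+1}=f(x_t)$, where $f:X\to X$. A dictionary $\varphi:X\to[-1,1]^N$ produces snapshots $u_t=\varphi(x_t)$ for $0\le t\le T$. Put $F(v,v')=[\,vv^\top,\ v'v^\top]$ and

$$[G,\ H]=\frac1T\sum_{t=0}^{T-1}F(u_t,u_{t+1}).$$

When the Gram matrix $G$ is invertible, the unquantized DMD matrix is $K=HG^{-1}$. *Standard DMD* is the case $N=n$, $\varphi(x)=x$.

### B. Dither Quantization

We use the quantizer of [3] with range $(-2,2)$ and $b\ge2$ bits. Thus $\epsilon=2^{2-b}$ and $\mathcal Q(v)=\epsilon\lfloor v/\epsilon\rfloor+\epsilon/2$. The dither variables $w_t^i$ are independent and uniform on $[-\epsilon/2,\epsilon/2]$. For any sequence $v_t\in[-1,1]^N$, write

$$\tilde v_t=\mathcal Q(v_t+w_t)-w_t$$

componentwise. Saturation never occurs. A tilde always refers to the same dither $w$, whichever sequence it is applied to.

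For a fixed sequence, the errors $\tilde v_t^i-v_t^i$ are independent and uniform on $[-\epsilon/2,\epsilon/2]$ [18]. Hence

$$\mathbb E\,F(\tilde v_t,\tilde v_{t+1})=F(v_t,v_{t+1})+B,\qquad B=[\tfrac{\epsilon^2}{12}I,\ 0].\tag{1}$$

## III. Problem Statement

A *decoder* is any measurable, possibly randomized, function $\hat K$ of the dither and the quantized snapshots $\tilde u_0,\dots,\tilde u_T$. We study

$$R_s(T,b)=\inf_{\hat K}\ \sup_{(f,\varphi,x_0)}\big(\mathbb E\|\hat K-K\|^2\big)^{1/2}.$$

The supremum is over all triples satisfying Assumptions 1 and 2 below. The parameters $n$, $N$, $s\ge1$, $L\ge1$ and $\lambda>0$ are fixed and known.

Our decoders form an estimate $Z_t$ of each $F(u_t,u_{t+1})$ and return

$$\hat K=\hat H\hat G_\lambda^{-1},\qquad[\hat G,\ \hat H]=\frac1T\sum_{t=0}^{T-1}Z_t.\tag{2}$$

Here $\hat G_\lambda$ is $\hat G$ with all eigenvalues below $\lambda$ raised to $\lambda$. The *baseline decoder* uses

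$$Z_t=F(\tilde u_t,\tilde u_{t+1})-B.\tag{3}$$

Whenever $\hat G\succeq\lambda I$, it equals the negatively regularized estimate of [3, Prop. 1].

## IV. Optimal Recovery from Quantized Data

**Assumption 1.** Let $k=\lceil s\rceil-1$. The partial derivatives of $f$ and $\varphi$ of order at most $k$ are bounded by $L$, and those of order $k$ are $(s-k)$-Hölder with constant $L$. Moreover, $|x-x'|\le L|\varphi(x)-\varphi(x')|$ on $X$.

**Assumption 2.** $G\succeq\lambda I$.

The last condition of Assumption 1 holds whenever the dictionary contains the state coordinates. The case $s=1$ is that of Lipschitz maps. Throughout, $\lambda_0=1/(8(n+1))$.

**Theorem 1.** *Let $s>1$. There is $C=C(n,N,s,L,\lambda)$ such that, for all $T\ge1$ and $b\ge2$,*

$$R_s(T,b)\le\frac{C\epsilon}{\sqrt{T\ell}},\qquad \ell=\min\{b,\ \log_2(2+T\epsilon^{n/s})\}.$$

*Proof.* See Appendix B. ∎

The decoder fits a sequence $v$ made of short orbit segments, choosing the one that best reproduces the received words under the known dither. On snapshots that were not used for the fit, it replaces (3) by

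$$Z_t=F(\tilde u_t,\tilde u_{t+1})-F(\tilde v_t,\tilde v_{t+1})+F(v_t,v_{t+1}).\tag{4}$$

By (1), this is unbiased however poor the fit is. Its variance is at most of order $\epsilon$ times the error of $v$.

The gain comes from the following fact. For a number of steps proportional to $\log(1/\epsilon)$, nearby orbits of a smooth map form an almost flat $n$-dimensional family. A whole segment can therefore be fitted with a *total* error of order $\epsilon$.

The next theorem shows that no other method gains more than $\sqrt b$.

**Theorem 2.** *For each $n$ there are a quadratic map $f_*:X\to X$ and constants $c,b_0$ with the following property. For $b\ge b_0$, $T\ge3b$ and any decoder, there is a trajectory of $f_*$ for which standard DMD satisfies $G\succeq\lambda_0I$ and*

$$\big(\mathbb E\|\hat K-K\|^2\big)^{1/2}\ge\frac{c\,\epsilon}{\sqrt{bT}}.$$

*For $n=1$, the map is $f_*(x)=2x^2-1$.*

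*Proof.* See Appendix C. ∎

### A. Finite Data Regime

Theorem 1 gives a gain only when $T$ exceeds $\epsilon^{-n/s}$ and $s>1$. Both restrictions are necessary.

**Theorem 3.** *Let $N=n$, $s\ge1$ and $\lambda\le\lambda_0$. There are $L_0,T_0,c$, depending on $n$ and $s$, such that for $L\ge L_0$, $T\ge T_0$ and $b\ge2$:*

1. *$R_s(T,b)\ge c\min\{\epsilon,T^{-s/n}\}/\sqrt T$;*
2. *if $s=1$, then $R_1(T,b)\ge c\,\epsilon/\sqrt T$.*

*Both bounds already hold for standard DMD.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *Let $N=n$, $s>1$, $\lambda\le\lambda_0$ and $L\ge\max\{L_0,8\}$. Fix $\tau>n/s$. For all sufficiently large $b$,*

$$R_s(T,b)\asymp\begin{cases}2^{-b}/\sqrt T,&T_0\le T\le2^{bn/s},\\[2pt] 2^{-b}/\sqrt{bT},&T\ge2^{\tau b}.\end{cases}$$

*Proof.* In the first case, $\ell\ge1$ and $T^{-s/n}\ge\epsilon/4$, so Theorems 1 and 3 apply. In the second, $\ell\ge\min\{1,\tau-n/s\}\,b$ and $T\ge3b$, so Theorems 1 and 2 apply. The map $f_*$ defined below satisfies Assumption 1 with $L=8$. ∎

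## V. Examples

The lower bounds come from three families of trajectories, each indexed by signs $\omega\in\{\pm1\}^M$. In all of them $\varphi(x)=x$.

### A. Logistic map

Write $x=(y,z)$ with $y\in[-1,1]$ and $z\in[-1,1]^{n-1}$, and set

$$f_*(y,z)=(2y^2-1,\ Sz),\qquad S(z^1,\dots,z^{n-1})=(-z^{n-1},z^1,\dots,z^{n-2}).$$

The first component is the full logistic map in an affine coordinate. The variable $z$ is absent when $n=1$ and serves only to make $G$ invertible. Started at the first unit vector, it has period $2(n-1)$, mean zero and second moment $I/(n-1)$.

Put $p=b+3$, $\eta=2^{-p}=\epsilon/32$ and $M=\lfloor T/p\rfloor-1$. Define

$$\theta_{M+1}=\tfrac\pi2,\qquad\theta_j=\tfrac\pi2+\omega_j\eta\,\theta_{j+1}\quad(1\le j\le M).\tag{5}$$

All $\theta_j$ lie in $[1,2]$. Start at $y_0=\sin(\eta\theta_1)$. The double-angle formula gives, for $1\le j\le M+1$,

$$y_{jp-k}=\begin{cases}\cos(2^{-k}\theta_j),&0\le k\le p-2,\\-\cos(2^{-k}\theta_j),&k=p-1.\end{cases}\tag{6}$$

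After time $(M+1)p$ the orbit continues as $-1,1,1,\dots$.

Thus the orbit passes within $2\eta$ of the critical point at each time $jp$. The sign $\omega_j$ chooses the side and has no effect on the future.

### B. Periodic orbit with a small horseshoe

Let $a_0=0$ and $a_i=\mathbf e_i/2$ for $1\le i\le n$, and extend $a_t$ with period $n+1$. Let $\rho\le1/10$ be the constant of Lemma 4. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ equal to $1$ for $|x|\le1/10$ and to $0$ for $|x|\ge1/5$. For a smooth $\sigma:\mathbb R^n\to\mathbb R^n$ with $|\sigma|\le\rho$, set

$$f_\sigma(x)=\sum_{i=0}^{n-1}\chi(x-a_i)(a_{i+1}+x-a_i)+\chi(x-a_n)\,\sigma(x-a_n).$$

Then $|f_\sigma|\le0.7$. If $|z_0|\le\rho$ and $z_{j+1}=\sigma(z_j)$, then

$$x_{j(n+1)+i}=a_i+z_j\qquad(0\le i\le n)\tag{7}$$

is a trajectory of $f_\sigma$.

Now take $M=\lfloor T/(n+1)\rfloor$ and $\eta=\rho\epsilon/(n+1)$. Let $z_j=\zeta_j\mathbf e_1$, where

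$$\zeta_j=(\eta\omega_j+\zeta_{j+1})/4\quad(0\le j<M),\qquad\zeta_j=0\quad(j\ge M).\tag{8}$$

For $j<M$ we have $\omega_j\zeta_j/\eta\in[1/6,1/3]$. Fix a smooth, compactly supported $\sigma_0:\mathbb R\to[-1,1]$ with $\sigma_0(0)=0$ and $\sigma_0(v)=4v\mp1$ on $\pm[1/6,1/3]$. Every sequence $(z_j)$ is then an orbit of $\sigma(z)=\eta\,\sigma_0(z^1/\eta)\mathbf e_1$. The Lipschitz constant of $f_\sigma$ is bounded independently of $b$.

### C. Periodic orbit with a slow drift

Let $\mathbb T=\mathbb R/\mathbb Z$. Fix a diffeomorphism $\iota$ of $\mathbb T^{n-1}\times\mathbb R$ onto an open subset of $\{|z|<\rho/2\}$. One is obtained by starting from an interval, repeatedly revolving the set about a hyperplane that misses its closure, and rescaling.

Let $q=\lceil T^{1/n}\rceil$, $\nu=(q^{-1},\dots,q^{-n})$ and $z_j=\iota(j\nu)$ for $0\le j<q^n$. These points form an orbit of

$$\sigma(z)=\chi_1(z)\,\iota(\iota^{-1}(z)+\nu).$$

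Here $\chi_1$ is a fixed smooth cutoff, compactly supported in the image of $\iota$ and equal to $1$ on $\iota(\mathbb T^{n-1}\times[0,1])$. The derivatives of $\sigma$ of each order are bounded independently of $q$.

If $0<j-j'<q^n$, write $j-j'=q^kl$ with $q\nmid l$. The $(k+1)$-th coordinate of $(j-j')\nu$ is $l/q$, which is at least $1/q$ from every integer. Also, $\iota$ is bi-Lipschitz on $\mathbb T^{n-1}\times[0,1]$. Hence the points $\bar x_0,\dots,\bar x_T$ given by (7) are $4h$-separated, where $h=c_1T^{-1/n}$ and $c_1\le\rho/2$ is a small constant.

Put $\eta=\min\{\epsilon/4,h^s\}$ and $M=\lfloor T/(n+1)\rfloor$. Let $x_t=\bar x_t+\eta\omega_j\mathbf e_1$ if $t=j(n+1)$ with $0\le j<M$, and $x_t=\bar x_t$ otherwise. This is a trajectory of

$$f^\omega(x)=f_\sigma(x)+\sum_{t=0}^{T-1}\big(x_{t+1}-f_\sigma(x_t)\big)\,\chi\Big(\frac{x-\bar x_t}{10h}\Big).\tag{9}$$

## VI. Discussions

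### A. Regularized DMD

The gain in Theorem 1 cannot be obtained by a sharper analysis of negative regularization.

**Proposition 1.** *Under Assumption 2, the baseline decoder has root-mean-square error at most $C\epsilon/\sqrt T$. For standard DMD on the periodic orbit $x_t=a_t$ of the smooth map $f_\sigma$ with $\sigma=0$, this error is at least $c\,\epsilon/\sqrt T$ for all $b\ge2$ and $T\ge T_0$.*

*Proof.* See Appendix E. ∎

With Theorem 3, this shows that the baseline has the optimal order for Lipschitz dynamics, and in the first regime of Corollary 1.

### B. Quality vs. Quantity Trade-off

In the second regime of Corollary 1, the optimal error is the resolution divided by the square root of $bT$, the total number of bits per sensor. In both regimes, one more bit is worth about four times as many snapshots. This concerns the distance to the unquantized matrix of the same record. The sampling error of that matrix is a separate quantity.

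## VII. Conclusions

For smooth, well-conditioned systems and long records, the best decoder improves the worst-case error of negatively regularized DMD by a factor of order exactly $\sqrt b$. The improvement begins at the exponent $\log_2T=bn/s$.

We have not determined the order inside the transition window $T=2^{b(n/s+o(1))}$, nor the optimal constants. The lower bounds use specially chosen trajectories, and typical ones may be easier. Our decoder performs an exhaustive search, and an efficient version remains to be found.

## Appendix

### A. Some technical results

If $K=HG^{-1}$ and $K'=H'G'^{-1}$, then

$$K-K'=\big(H-H'-K'(G-G')\big)G^{-1}.\tag{10}$$

**Lemma 1.** *For scalars $u,v\in[-1,1]$ quantized with the same dither,*

$$\mathbb P(\tilde u\ne\tilde v)=\min\{1,|u-v|/\epsilon\},\qquad\mathbb E(\tilde u-\tilde v)^2\le|u-v|\,(|u-v|+\epsilon).$$

*Proof.* Suppose $u\ge v$. The outputs differ exactly when $(v+w,u+w]$ contains a multiple of $\epsilon$, which gives the first claim. The variable $\tilde u-\tilde v$ lies in $[0,u-v+\epsilon]$ and has mean $u-v$, which gives the second. ∎

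**Lemma 2.** *Put $D_t=Z_t-F(u_t,u_{t+1})$. Under Assumption 2, the decoder (2) satisfies $\|\hat K-K\|\le CT^{-1}\|\sum_tD_t\|$. If (3) is used on a fixed set $I$ of times, then $\mathbb E\|\sum_{t\in I}D_t\|^2\le C\epsilon^2\,\#I$.*

*Proof.* The matrix $\hat G_\lambda$ is the Frobenius projection of $\hat G$ onto the convex set of symmetric matrices $\succeq\lambda I$. This set contains $G$, so $\|\hat G_\lambda-G\|\le\|\hat G-G\|$. The first claim follows from (10) and $\|K\|\le N/\lambda$.

Under (3), each $D_t$ is centered and bounded by $C\epsilon$. Moreover, $D_t$ and $D_{t'}$ are independent if $|t-t'|\ge2$. This gives the second claim. ∎

Consider a family of snapshot sequences $u(\omega)$ with DMD matrices $K(\omega)$. Let $\omega^{(j)}$ be $\omega$ with its $j$-th sign flipped. Let $E_{j,t,i}$ be the union, over all $\omega$, of the closed intervals with endpoints $u_t^i(\omega)$ and $u_t^i(\omega^{(j)})$. The *spread* of $j$ is the sum over $t$ and $i$ of the Lebesgue measures of these sets.

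**Lemma 3.** *Suppose that each of the $M$ indices has spread at most $\epsilon/2$, and that $K_{11}(\omega)-K_{11}(\omega^{(j)})\ge\Delta>0$ whenever $\omega_j=1$. Then every decoder satisfies*

$$\max_\omega\mathbb E\|\hat K-K(\omega)\|^2\ge M\Delta^2/8.$$

*Proof.* Call $j$ *hidden* if none of the sets $E_{j,t,i}+w_t^i$ meets $\epsilon\mathbb Z$. This event depends only on $w$. The expected total number of lattice points in these sets is the spread divided by $\epsilon$. Hence $j$ is hidden with probability at least $1/2$.

Fix $w$ and the decoder's randomness, and let $\omega$ be uniform. If $j$ is hidden, the data do not depend on $\omega_j$. Therefore

$$\mathbb E_\omega[(K_{11}-\hat K_{11})\,\omega_j]=\mathbb E_\omega[K_{11}\,\omega_j]\ge\Delta/2.$$

The functions $\omega_j$ are orthonormal. By Bessel's inequality, $\mathbb E_\omega(K_{11}-\hat K_{11})^2$ is at least $\Delta^2/4$ times the number of hidden indices. Averaging over $w$ and the decoder's randomness completes the proof. ∎

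**Lemma 4.** *There are $\rho\in(0,1/10]$ and $T_0\ge n+1$, depending on $n$, such that the following holds for standard DMD and $T\ge T_0$. Every sequence with $|x_t-a_t|\le\rho$ has $G\succeq\lambda_0I$. Suppose that two such sequences satisfy $x_t-x_t'=\xi_t\mathbf e_1$ with $\xi_t\ge0$, and that*

$$\sum_{t=0}^T\xi_t\le(n+1)\,\Xi,\qquad\text{where }\ \Xi=\sum_{t<T,\ (n+1)\mid t}\xi_t.$$

*Then $K_{11}-K'_{11}\ge\Xi/T$.*

*Proof.* Put $\mu=\rho+1/T$. Over one period, $(a_t)$ has Gram matrix $2\lambda_0I$, and the first row of its matrix $H$ vanishes. For small $\mu$, it follows that $G,G'\succeq\lambda_0I$, that $G^{-1}=4(n+1)I+O(\mu)$, and that the first row of $K'$ is $O(\mu)$. Both $G-G'$ and $H-H'$ are $O(\Xi/T)$. By (10),

$$K_{11}-K'_{11}=4(n+1)(H_{11}-H'_{11})+O(\mu\,\Xi/T).$$

Writing $x_t^1$ for the first coordinate, we have

$$T(H_{11}-H'_{11})=\sum_{t<T}\big(x^1_{t+1}\xi_t+x'^1_t\xi_{t+1}\big)\ge\Xi/2-2\rho(n+1)\,\Xi.$$

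The claim follows when $\mu$ is small enough. ∎

### B. Proof of Theorem 1

*Step 1: Parameters.* Call a pair $(g,\psi)$ satisfying Assumption 1 a *model*. Let $\alpha=\min\{s-1,1\}$. Choose $A\ge2$ that bounds the operator norms and the $\alpha$-Hölder constants of $Dg$ and $D\psi$ for all models. Put $\Lambda=A^3$ and $P_k=\psi\circ g^k$.

The Jacobian $DP_k$ is a product of $k+1$ factors. Each is bounded by $A$ and is $\alpha$-Hölder with constant $A^{k+1}$. The product therefore has Hölder constant at most $(k+1)A^{2k+1}\le\Lambda^{k+1}$. Since $X$ is convex,

$$|P_k(z)-P_k(z')-DP_k(z')(z-z')|\le\Lambda^{k+1}|z-z'|^{1+\alpha}.\tag{11}$$

If $g$ and $\psi$ are uniformly within $\delta$ of $f$ and $\varphi$, then

$$|\psi\circ g^k-\varphi\circ f^k|\le(1+A+\dots+A^k)\,\delta\le\Lambda^{k+1}\delta.\tag{12}$$

Let $m$ be the largest positive integer such that

$$\Lambda^{4m}(8L)^{1+\alpha}\epsilon^\alpha\le\tfrac14,\qquad m\,\Lambda^{4mn/s}\le T\epsilon^{n/s}.\tag{13}$$

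Any positive integer $m'$ that violates one of these conditions satisfies $\ell\le Cm'$. So if no such $m$ exists, then $\ell\le C$, and the baseline decoder suffices by Lemma 2. Otherwise, taking $m'=m+1$ gives $\ell\le Cm$. The second condition also gives $m^2\le CT$.

Set $\delta=\epsilon\Lambda^{-4m}$. By the Kolmogorov–Tikhomirov theorem [19, Thm. 2.7.1], a Hölder ball of order $s$ on $X$ can be covered by $\exp(C\delta^{-n/s})$ uniform balls of radius $\delta/2$. Apply this to each component, and pick one model from each product of balls that contains one. This gives a $\delta$-net $\mathcal N$ of models with

$$\ln\#\mathcal N\le C\delta^{-n/s}\le CT/m.\tag{14}$$

*Step 2: The decoder.* A *segment* of a model is a sequence $(P_k(z))_{0\le k<3m}$ with $z\in X$. Give segments the norm $\|v\|_*=\sum_k|v_k|$. For each model in $\mathcal N$, fix a maximal $\epsilon$-separated set of its segments, called its *codebook*.

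Do the following for each $r\in\{0,1,2\}$.

1. Starting at time $r$, place as many consecutive blocks of $3m$ times as fit in $\{0,\dots,T\}$. Their number is $J\le T/m$.
2. Within the blocks, call the times congruent to $r$ modulo $3$ *anchors*. The other times form disjoint *pairs* $(t,t+1)$ with $t\equiv r+1$. Color the pairs red or blue by independent fair coins.
3. A *candidate* is a concatenation of $J$ segments from the codebook of a single model. It is *admissible* if $|v_t-\tilde u_t|\le3\epsilon$ at every anchor.
4. Let $V(v)$ count the red pairs with $(\tilde v_t,\tilde v_{t+1})\ne(\tilde u_t,\tilde u_{t+1})$. Let $\hat v$ minimize $V$ over admissible candidates, breaking ties in a fixed order.
5. On blue pairs, define $Z_t$ by (4) with $v=\hat v$. Repeat items 4 and 5 with the colors exchanged.

This defines each $Z_t$ at most once, and covers all $t$ with $1\le t\le T+1-3m$. Use (3) for the remaining indices, of which there are at most $3m$, and return (2).

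Admissible candidates exist. Take a model in $\mathcal N$ within $\delta$ of $(f,\varphi)$, and start one of its segments at the true initial state of each block. By (12), the error on that block is at most $3m\Lambda^{3m}\delta\le\epsilon$ in $\|\cdot\|_*$. Rounding to the codebook gives a nonrandom candidate $v^*$ with error at most $2\epsilon$ on each block. It is always admissible, and Lemma 1 gives

$$\mathbb E\,V(v^*)\le2NJ.\tag{15}$$

*Step 3: Counting nearby segments.* For a pair $(t,t+1)$, put

$$d_t(u,v)=\min\big\{1,\ \epsilon^{-1}\max(|u_t-v_t|,|u_{t+1}-v_{t+1}|)\big\}.$$

Each $d_t$ satisfies the triangle inequality. Fix a model, a block and an integer $k\ge1$. Let $\mathcal S_k$ consist of the codebook segments that are within $4\epsilon$ of $u$ at the anchors of the block and satisfy $\sum d_t(u,v)\le k$ over its pairs. We claim that

$$\#\mathcal S_k\le(Ck)^n.\tag{16}$$

Let $v,v'\in\mathcal S_k$ have initial states $z,z'$. Since they come from the same model, Assumption 1 gives

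$$|v_{t+1}-v'_{t+1}|\le A_1|v_t-v'_t|,\qquad A_1=A^2L.$$

The segments differ by at most $8\epsilon$ at anchors, and hence by at most $8A_1^2\epsilon$ everywhere. At either time of a pair, their difference is therefore at most $8A_1^2\epsilon\,d_t(v,v')$. Every anchor except the first follows a pair, and $\sum d_t(v,v')\le2k$. Thus

$$\|v-v'\|_*\le8\epsilon+(2+A_1)\cdot8A_1^2\epsilon\cdot2k\le Ck\epsilon.$$

Now fix $v'$. We have $|z-z'|\le8L\epsilon$. By (11) and (13), $v-v'$ lies within

$$3m\Lambda^{3m}(8L\epsilon)^{1+\alpha}\le\epsilon/4$$

of the subspace $\{(DP_i(z')\xi)_{i<3m}:\xi\in\mathbb R^n\}$. Replace each $v-v'$ by such a nearby point of the subspace. The resulting points are $\epsilon/2$-separated and lie in a ball of radius $Ck\epsilon$, in a normed space of dimension at most $n$. Comparing volumes proves (16).

*Step 4: Error of the fit.* Let $d$ be the sum of $d_t$ over all pairs. Let $\mathcal A$ be the nonrandom set of candidates within $4\epsilon$ of $u$ at every anchor. It contains every admissible candidate. For each model, a sum over its candidates factorizes over the blocks. By (16),

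$$\sum_{v\in\mathcal A}e^{-d(u,v)/8}\le\#\mathcal N\Big(\sum_{k\ge1}(Ck)^ne^{-(k-1)/8}\Big)^J\le\#\mathcal N\cdot C^J.\tag{17}$$

For fixed $v$, the count $V(v)$ is a sum of independent indicators, one for each pair. By Lemma 1, their means are at least $d_t(u,v)/2$, where the factor $1/2$ accounts for the color. Hence

$$\mathbb E\,e^{-V(v)}\le e^{-(1-1/e)\,d(u,v)/2}\le e^{-d(u,v)/4}.$$

Since $V(\hat v)\le V(v^*)$ and $\hat v\in\mathcal A$,

$$\tfrac18d(u,\hat v)\le V(v^*)+\ln\sum_{v\in\mathcal A}e^{d(u,v)/8-V(v)}.$$

Take expectations and apply Jensen's inequality. With (14), (15) and (17), this gives

$$\mathbb E\,d(u,\hat v)\le C(J+\ln\#\mathcal N)\le CT/m.\tag{18}$$

The loss $d$ includes the blue pairs, although their data were not used in the fit.

*Step 5: Error of the moments.* Condition on the colors and on the dither at anchors and red pairs. Then $\hat v$ is fixed. The errors $D_t$ on blue pairs are independent, and they are centered by (1). We claim that their conditional second moments are at most $C\epsilon^2d_t(u,\hat v)$.

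Write $v=\hat v$. The map $F$ is Lipschitz on bounded sets. If $d_t<1$, the variance of $Z_t$ is at most

$$\mathbb E\|F(\tilde u_t,\tilde u_{t+1})-F(\tilde v_t,\tilde v_{t+1})\|^2\le C\epsilon^2d_t$$

by Lemma 1. If $d_t=1$, we use $\|D_t\|\le C\epsilon$, which holds because quantization moves each of $u$ and $v$ by at most $\epsilon/2$. This proves the claim.

By (18), the sum of $D_t$ over blue pairs has second moment at most $C\epsilon^2T/m$. There are six such sums, one for each residue and color. By Lemma 2, the remaining indices contribute at most $C\epsilon^2m\le C\epsilon^2T/m$. Lemma 2 now gives

$$\mathbb E\|\hat K-K\|^2\le\frac{C\epsilon^2}{Tm}\le\frac{C\epsilon^2}{T\ell}.\qquad∎$$

### C. Proof of Theorem 2

We apply Lemma 3 to the family of Section V-A. Constants depend only on $n$. For $b\ge6$ we have $T\ge2p$, and hence $M\ge T/(3p)$.

*Spread.* By (6), the values $y_t$ with $(i-1)p<t\le ip$ are functions of $\theta_i$. Their Lipschitz constants sum to at most $2$, also when $y_0$ is included for $i=1$.

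Flipping $\omega_j$ does not change $\theta_i$ for $i>j$. For $i\le j$ and fixed $\omega_i,\dots,\omega_{j-1}$, (5) makes $\theta_i$ an affine function of $\theta_j$ with slope $\pm\eta^{j-i}$. Since $|\theta_j-\pi/2|\le2\eta$, the spread of $j$ is at most

$$\sum_{i\le j}2\cdot2^{j-i}\cdot4\eta^{1+j-i}\le16\eta=\epsilon/2.\tag{19}$$

*Reduction to a quadratic form.* By (6), $\sum_t|y_t-1|=O(T/p)$. Therefore

$$G=\operatorname{diag}\big(1,\tfrac1{n-1}I\big)+O(1/p),\qquad\mathbf e_1^\top H=\mathbf e_1^\top+O(1/p),$$

where the second diagonal block is absent if $n=1$. For large $b$ it follows that $G\succeq\lambda_0I$, that $G^{-1}\mathbf e_1=\mathbf e_1+O(1/p)$, and that $\mathbf e_1^\top K=\mathbf e_1^\top+O(1/p)$.

Let $\omega_j=1$, and let primes refer to $\omega^{(j)}$. By (19), $G-G'$ and $H-H'$ are $O(\eta/T)$. Then (10) gives

$$T(K_{11}-K'_{11})=U(y)-U(y')+O(\eta/p),\qquad U(y)=\sum_{t<T}y_t(y_{t+1}-y_t).\tag{20}$$

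*Effect of one sign.* Since $U$ is quadratic,

$$U(y)-U(y')=\sum_t\partial_tU(\bar y)\,(y_t-y'_t),\qquad\bar y=(y+y')/2.$$

All partial derivatives are bounded by $4$, and $\partial_tU(\bar y)=\bar y_{t+1}-2\bar y_t+\bar y_{t-1}$ for $0<t<T$.

Times after $jp$ contribute nothing. Times $t\le(j-1)p+2$ contribute $O(\eta^2)$ in total, by (5) and (6). It remains to consider $t=jp-k$ with $0\le k\le p-3$. Put $\beta=\eta\theta_{j+1}\in[\eta,2\eta]$, and $\gamma_k=\cos(2^{-k}\pi/2)$ for $k\ge-1$. Then

$$y_t-y'_t=-2\sin(2^{-k}\pi/2)\sin(2^{-k}\beta)\le0,$$

$$\partial_tU(\bar y)=\gamma_{k-1}-2\gamma_k+\gamma_{k+1}+O(\eta^2).$$

By (19), the $O(\eta^2)$ terms contribute $O(\eta^3)$ in total. For $k\ge0$ we have $\gamma_k\in[0,1]$ and $\gamma_{k-1}=2\gamma_k^2-1$. Hence

$$\gamma_{k-1}-2\gamma_k+\gamma_{k+1}\le2\gamma_k^2-2\gamma_k\le0.$$

Every main term is therefore nonnegative. For $k=0$ the second difference is $-1+1/\sqrt2<-1/4$. Consequently,

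$$U(y)-U(y')\ge\tfrac12\sin\eta-O(\eta^2).$$

By (20), $K_{11}-K'_{11}\ge\eta/(4T)$ for $b\ge b_0$. Lemma 3 gives a trajectory with

$$\mathbb E\|\hat K-K\|^2\ge\frac{M\eta^2}{128\,T^2}\ge\frac{c\,\epsilon^2}{bT}.\qquad∎$$

### D. Proof of Theorem 3

Both families below stay within $\rho$ of $(a_t)$. They satisfy Assumption 2 by Lemma 4, and they have $M\ge T/(2(n+1))$.

*Part 1.* Use the family of Section V-C. The bumps in (9) are nonzero on disjoint sets, and their coefficients are $O(\eta)$. The derivatives of their sum of order $i\le\lceil s\rceil$ are therefore $O(\eta h^{-i})$. With $k=\lceil s\rceil-1$, a derivative of order $k$ changes between $x$ and $x'$ by at most

$$C\eta h^{-k}\min\{1,|x-x'|/h\}\le C\eta h^{-s}|x-x'|^{s-k}.$$

Since $\eta\le h^s$, Assumption 1 holds with some $L_0(n,s)$. For small $c_1$ we also have $|f^\omega|\le0.7+C\eta\le1$, so $f^\omega$ maps $X$ into $X$.

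Each sign moves a single scalar by $2\eta$, so its spread is $2\eta\le\epsilon/2$. Lemma 4 gives $\Delta=2\eta/T$. By Lemma 3, $R_s^2\ge c\eta^2/T$, and $\eta\ge c\min\{\epsilon,T^{-s/n}\}$.

*Part 2.* Use the family of Section V-B, which satisfies Assumption 1 with $s=1$ and some $L_0(n)$. Flipping $\omega_j$ changes only the $\zeta_i$ with $i\le j$. By (8), for fixed $\omega_i,\dots,\omega_{j-1}$, the number $\zeta_i$ lies in an interval of length $(2\eta/3)4^{-(j-i)}$. The spread of $j$ is thus at most

$$(n+1)\sum_{i\le j}2^{j-i}\cdot\tfrac{2\eta}3\,4^{-(j-i)}\le\tfrac43\rho\,\epsilon\le\epsilon/2.$$

Changing $\omega_j$ from $-1$ to $1$ increases every $\zeta_i$ with $i\le j$, and increases $\zeta_j$ by $\eta/2$. Each increase lasts for one complete cycle of $n+1$ times before $T$. Lemma 4 therefore applies with $\Xi\ge\eta/2$. Lemma 3 gives $R_1^2\ge M\eta^2/(32T^2)\ge c\,\epsilon^2/T$. ∎

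### E. Proof of Proposition 1

The upper bound follows from Lemma 2.

On the orbit $x_t=a_t$, the first row of $H$, and hence of $K$, is zero. The $(1,1)$ entry of $(\hat K-K)\hat G_\lambda$ is therefore $\hat H_{11}$. Since $\hat G_\lambda$ is bounded, $\|\hat K-K\|\ge c|\hat H_{11}|$.

Let $e_t$ be the quantization error of the first coordinate. Then

$$T\hat H_{11}=\sum_{t<T}\big(x^1_{t+1}e_t+x^1_te_{t+1}+e_te_{t+1}\big).$$

The variables $e_t$ and $e_te_{t+1}$ form an orthogonal family in $L^2$. The coefficient of $e_t$ is at least $1/2$ for each $t<T$ divisible by $n+1$. Hence

$$\mathbb E\,\hat H_{11}^2\ge\frac{\epsilon^2}{48(n+1)T}.\qquad∎$$
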